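# A phase transition for covariate-adaptive randomization in trials with many centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization is used when a clinical trial has too many strata for stratified blocks, often because it has many centers. Its distribution theory, however, keeps the number of strata fixed. We study Pocock and Simon's procedure, and its extension by Hu and Hu, for $n$ independent patients from $N$ centers. We show that there is a threshold at sample sizes of order $N\log N$. For $n\le cN\log N$ and any weights, linear statistics of the assignments satisfy a conditional central limit theorem with rate close to $n^{-1/2}$. This yields confidence intervals that need no response model. For $n\ge CN\log N$ even the law of large numbers can fail. For every biasing probability we construct trials in which Pocock and Simon's procedure balances every margin, while a prognostic subgroup acquires an imbalance of order $n$. The difference in means is then inconsistent, and adjusting for the main effects of all covariates does not help. Any positive within-stratum weight restores consistency.

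*Key words and phrases:* clinical trial, minimization, multicenter trial, sparse strata, Stein's method, symmetry breaking.

## 1. Introduction

Stratified permuted blocks lose their balance when most strata hold only a few patients. The usual remedy is the minimization method of Taves (1974) and Pocock and Simon (1975), which balances the margins of the covariates. Hu and Hu (2012) added overall and within-stratum terms to its criterion, arguing that neglected within-stratum imbalances may bias the estimated treatment effect. They proved positive recurrence under conditions on the weights. Their theorems fix the number of strata, whereas their clinical example has 120 patients, 20 centers and 160 strata.

The theory for a fixed number of strata is now well developed. Ma, Hu and Zhang (2015), Hu and Zhang (2020) and Hu, Ye and Zhang (2023) removed the conditions on the weights. Under Pocock and Simon's procedure the marginal imbalances are bounded in probability, and the within-stratum imbalances are asymptotically normal on the scale $\sqrt n$. Inference was studied by Shao, Yu and Zhong (2010), Ye, Yi and Shao (2022) and Zhao et al. (2024); the last paper also found variance inflation by simulation. Imbalances of order $n$ have been reported under unequal allocation [Liu, Hu and Ma (2025), Fang and Ma (2026)]. Under equal allocation with fixed strata, symmetry and ergodicity exclude them.

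Much less is known when the number of strata grows. Stratified designs can be handled because their strata are randomized independently [Zheng and Zelen (2008), Tuvaandorj (2024)]. Minimization has no such independence. Tao and Zhang (2026) allow the dimension of the balanced features to diverge. Their central limit theorem concerns a modified procedure, whose response to imbalance fades with time, in dimension below $\sqrt n$. For the usual biased coin they leave open the behavior of the covariates that are not balanced.

In this paper we answer that question when the dimension grows through the number $N$ of centers. Up to $cN\log N$ patients, normal inference is valid for every design in Hu and Hu's family. Beyond $CN\log N$ patients, the centers can act together and break the symmetry between the treatments. In that range the concern of Hu and Hu is justified: without a within-stratum weight the estimated effect can be inconsistent, and with one it cannot.

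Section 2 describes the procedure, and Section 3 states the results. Section 4 constructs the trials in which minimization fails. Section 5 concludes, and the proofs are in Section 6.

## 2. The randomization procedure

There are two treatments and $I$ categorical covariates. The covariate vectors $Z_1,\dots,Z_n$ are i.i.d. Their distribution and their numbers of levels may depend on $n$. Let $T_t=\pm1$ be the assignment of patient $t$.

A *cell* $A$ is the whole trial, a margin or a stratum. Its weight $w_A$ is $w_o$, $w_{m,i}$ or $w_s$, respectively. These weights are fixed and nonnegative, with $w_o+\sum_iw_{m,i}+w_s=1$. Cells of weight zero are ignored. Fix $1/2<p<1$, and put $q=1-p$ and $\beta=p-q$. The procedure of Hu and Hu (2012) is as follows.

1. After $t$ patients, compute the imbalances $D_t(A)=\sum_{i\le t}T_i1\{Z_i\in A\}$.
2. If the next patient is in stratum $z$, compute the score $\delta_t(z)=\sum_{A\ni z}w_AD_t(A)$.
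3. Use Efron's (1971) coin: set $T_{t+1}=1$ with probability $q$, $1/2$ or $p$ according as the score is positive, zero or negative.

Pocock and Simon's procedure is the case $w_o=w_s=0$. The total imbalance $\mathit{Imb}_t=\sum_Aw_AD_t(A)^2$ satisfies
$$\mathit{Imb}_{t+1}-\mathit{Imb}_t=1+2T_{t+1}\delta_t(Z_{t+1}).\tag{2.1}$$

Fix a constant $L$. In a *regular multicenter trial*, one covariate is the center, with $N$ levels. The other covariates form a profile $X$ in a fixed finite set $\mathcal X$, and every pair of a center and a profile has probability between $1/(LN)$ and $L/N$. The case mix may differ between centers. We use two conditions.

**(A)** The trial is a regular multicenter trial and $n\le cN\log N$.

**(B)** The strata can be grouped into at most $L$ classes, each of probability at least $1/L$, so that every cell is either a union of classes or has probability at most $L/n$.

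**Remark 2.1.** Condition (B) allows several covariates with many levels, or a few large centers together with many small ones. It also covers a fixed number of strata.

## 3. Theoretical properties

Let $\mathbf Z=(Z_1,\dots,Z_n)$. By symmetry $E(T_i\mid\mathbf Z)=0$. Put $\Gamma_{ij}=E(T_iT_j\mid\mathbf Z)$, and let $d_W$ be the Wasserstein distance.

**Theorem 3.1.** *For every $\epsilon>0$ there are $c,C>0$ such that the following holds under* (A) *with this $c$, and also under* (B). *With probability at least $1-C/n$,*
$$\max_i\sum_j|\Gamma_{ij}|\le Cn^\epsilon,\tag{3.1}$$
*and, simultaneously for all $a\in\mathbb R^n$ with $\sigma^2=a^\top\Gamma a>0$,*
$$d_W\Big(\mathrm{Law}\Big(\frac1\sigma\sum_ia_iT_i\,\Big|\,\mathbf Z\Big),N(0,1)\Big)\le Cn^\epsilon\Big(\frac{\sqrt n\,\|a\|_\infty^2}{\sigma^2}+\frac{n\|a\|_\infty^3}{\sigma^3}\Big).\tag{3.2}$$

For bounded $a$ and $\sigma^2$ of order at least $n$, the bound is $O(n^{-1/2+\epsilon})$.

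We next consider inference. The potential responses $Y_i(1),Y_i(-1)$ may depend on $\mathbf Z$ in any way, and are regarded as fixed given $\mathbf Z$. Let $\tau$ be the average of $Y_i(1)-Y_i(-1)$ over the $n$ patients. Let $a_i$ and $b_i$ be $\{Y_i(1)+Y_i(-1)\}/2$ and $\{Y_i(1)-Y_i(-1)\}/2$, each centered at its average. Let $\hat\tau$ be the difference of the two observed group means, and $e_i$ the observed response minus its group mean. Following Horvitz and Thompson (1952), define
$$\hat\sigma^2=\sum_ie_i^2+\sum_{i\ne j}\frac{\Gamma_{ij}\,e_ie_j}{1+\Gamma_{ij}T_iT_j}.$$

**Theorem 3.2.** *Assume the conditions of Theorem 3.1 with $\epsilon=1/20$. If $|Y_i(\pm1)|\le n^{1/8}$ and $\sigma^2=a^\top\Gamma a\ge n/L$, then*
$$\frac{n(\hat\tau-\tau)}{2\sigma}\xrightarrow{d}N(0,1),\qquad\hat\sigma^2=\sigma^2+\sum_ib_i^2+o_P(n).$$

**Remark 3.1.** Thus $\hat\tau\pm2z_{1-\alpha/2}\hat\sigma/n$ has asymptotic coverage at least $1-\alpha$, and exactly $1-\alpha$ if the treatment effect is constant. The matrix $\Gamma$ involves no responses. It can be computed to any accuracy by rerunning the procedure on the observed covariates.

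The next theorem shows that the order $N\log N$ in (A) cannot be increased.

**Theorem 3.3.** *Let $1/2<p<1$ and $Q>1$. There are a set $\mathcal X$, a profile $z^*\in\mathcal X$, positive marginal weights, constants $c,C,L$, and regular multicenter trials with $N$ equally likely centers, with the following property. Under Pocock and Simon's procedure, as $N\to\infty$ through the multiples of a fixed integer, the probability tends to one that for all $CN\log N\le n\le N^Q$:*

(i) *the overall imbalance and all marginal imbalances, including those of the centers, are at most $C\log N$ in absolute value;*

(ii) *the imbalance $D_n(z^*)$ among patients with profile $z^*$ satisfies $|D_n(z^*)|\ge cn$.*

*Moreover, let $Y_i(1)=Y_i(-1)=1\{X_i=z^*\}$, so that the treatment has no effect. For $n$ in this range, $\hat\tau$ and the least squares estimator adjusted for the main effects of all covariates, center included, both equal $2D_n(z^*)/n+o_P(1)$. Both are therefore inconsistent.*

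**Remark 3.2.** The two signs of $D_n(z^*)$ are equally likely. Each realization of the trial selects one sign and keeps it, so the failure cannot be seen in the mean of the estimator. The theorem also shows that no polynomial lower bound on $n$ in terms of $N$ is enough, in general, to justify the fixed-strata approximation.

**Corollary 3.1.** *Suppose that $w_s>0$, and that $(Z_i,Y_i(1),Y_i(-1))$ are i.i.d. with uniformly bounded responses. In regular multicenter trials, $\hat\tau-\tau\to0$ in probability for every sequence $N=N(n)$.*

To prove Theorem 3.1 we change one coin and follow the resulting disagreements, in the spirit of van den Berg and Maes (1994). Their number grows at most exponentially in $n/N$, and we then apply Chatterjee's (2008) form of Stein's method. For Theorem 3.3 we show that exponential growth does occur, for the collective imbalance of a group of centers. The proof uses averaging by the Poisson equation [Benveniste, Métivier and Priouret (1990)], perturbation in two norms [Keller and Liverani (1999)], and escape from an unstable equilibrium as in Pemantle (1990).

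## 4. A trial in which minimization fails

### 4.1. A block of profiles

Weights in this section are given up to a common factor. Take two binary *main* covariates with weights $w_1=1$ and $w_2=\sqrt2$. Their four combinations $11,12,22,21$ are equally likely and are numbered $e=0,1,2,3$.

Add $2M$ *minor* covariates $(i,j)$, for $i=1,2$ and $j\le M$, with weights $\eta v_{ij}$. The $v_{ij}$ are positive and rationally independent. Covariate $(i,j)$ copies main covariate $i$, except that level 2 is split into levels $2^+$ and $2^-$ by an independent fair coin. We call the resulting set of profiles a *block*.

Run Pocock and Simon's procedure on a block with one change: when a patient of combination $e$ has score zero, the assignment has mean $-\beta u_e$, where $u_e\in[-1,1]$. Let $v(u)$ be the stationary mean assignment in combination $11$. Since the margins are stationary, the means in $12,22,21$ are $-v,v,-v$.

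**Lemma 4.1.** *There is $\alpha_0\in(0,1]$, depending only on $p$, such that for every $\epsilon_0>0$ one can choose $M$ and $\eta$ so that, for all $u$,*
$$|v(u)+\alpha(u)u_0|\le\epsilon_0\max_e|u_e|\quad\text{for some }\alpha(u)\in[\alpha_0,1].$$

Thus only the ties in combination $11$ matter. Elsewhere the minor covariates settle almost all of them.

### 4.2. The trial

Put $\Lambda=2/\alpha_0$ and fix an integer $R\ge8\Lambda/\alpha_0$. Take $\epsilon_0=\alpha_0/(4+8\Lambda)$ in Lemma 4.1. The set $\mathcal X$ consists of three copies $\mathsf A,\mathsf B,\mathsf C$ of the block and two single profiles $z_1,z_2$. These five parts use disjoint levels of the same $2M+2$ covariates.

Of the $N$ centers, $N/(R+1)$ have type 1 and the rest have type 2. Table 1 gives the case mix, in which $\rho$ is a small constant.

*Table 1. Probability of each listed combination within a center.*

| Center | Block $\mathsf A$ | Block $\mathsf B$ | Block $\mathsf C$ | Remaining probability |
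|---|---|---|---|---|
| Type 1 | $11,12,21$: $\rho$ | $12,21$: $\Lambda\rho$ | all four: $\rho$ | $z_1$ |
| Type 2 | $22$: $\rho/R$ | $11,22$: $\Lambda\rho/R$ | none | $z_2$ |

Over the whole trial, the four combinations of each block are equally likely. The center is a further covariate, with a small fixed weight $w$. To make the trial regular, with probability $w$ the profile is drawn uniformly from $\mathcal X$ instead. The profile $z^*$ is combination $11$ of block $\mathsf C$.

The mechanism is as follows. Suppose that centers of type 1 have an excess of treatment $+1$. The procedure reacts by giving treatment $-1$ to tied patients in combination $11$ of block $\mathsf A$. To keep the margins balanced, it must then give treatment $+1$ to one extra patient in $12$ and one in $21$. Both belong to centers of type 1, so the excess grows. A response of this kind is known in physics as negative mobility [Eichhorn, Reimann and Hänggi (2002)].

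Block $\mathsf B$ stops the growth at a bounded level. In block $\mathsf C$ the remaining excess drives a steady imbalance that cancels in every margin.

## 5. Conclusion

For regular multicenter trials, $N\log N$ is the largest order of sample size up to which normal theory holds for all weights and case mixes. Below it, Theorem 3.2 provides inference in the sparse setting for which minimization was devised. Above it, marginal balance no longer guarantees consistency, but a within-stratum weight does.

Theorem 3.3 is a worst-case result. Its example has unequal weights and nested covariates, and its constants are not explicit. It does not imply that a particular trial of realistic size is affected.

We do not know whether normality holds for all $n$ and $N$ when $w_s>0$, or when all centers have the same case mix. A growing number of covariates is also not covered.

## 6. Proofs

The constants $c,C>0$ may change from line to line and do not depend on $n$ or $N$. The history up to patient $t$ is $\mathcal F_t$.

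### 6.1. Drift conditions

**Lemma 6.1.** *Let $\phi(z)$, $z\in\mathcal X$, be vectors of norm at most 1, and let $x$ be in their span. Suppose that $P(X=z)\ge\pi_0>0$ for all $z$, and that $T=\pm1$ has $E(T\mid X,h)=-\beta\,\mathrm{sgn}(\langle x,\phi(X)\rangle+h)$, with ties resolved arbitrarily. There is $c_0>0$, depending only on $\phi,\pi_0,\beta$, such that if $P(|h|>K)\le c_0$ and $0<\kappa\le c_0$, then $V(x)=e^{\kappa|x|}$ satisfies*
$$EV(x+T\phi(X))\le(1-c_0\kappa)V(x)+C_K.\tag{6.1}$$

*Proof.* Choose $c_0$ with $\beta E|\langle x,\phi(X)\rangle|\ge5c_0|x|$ on the span. The term $h$ affects the sign only if $|h|\ge|\langle x,\phi(X)\rangle|$. Hence $E\,T\langle x,\phi(X)\rangle\le-3c_0|x|+2K$. Since $|x+T\phi|\le|x|+(2T\langle x,\phi\rangle+1)/(2|x|)$, the increment $d$ of $|x|$ has mean at most $-2c_0$ for large $|x|$. Finally, $e^{\kappa d}\le1+\kappa d+\kappa^2$. ∎

We record some standard consequences. Consider Markov kernels on a fixed lattice whose steps form a fixed finite symmetric generating set, each step having probability bounded below. Suppose that they satisfy (6.1) uniformly for each small $\kappa$, possibly with $|x|$ replaced by a comparable function.

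We apply Harris's theorem to a power of the lazy kernel [Meyn and Tweedie (1993), Hairer and Mattingly (2011)]. Its constants depend only on the drift and minorization conditions. Each kernel $P$ therefore has a unique stationary law $\Pi$, with $\Pi V\le C$. For $|g|\le V$, the Poisson equation $\chi-P\chi=g-\Pi g$ has a solution with $\Pi\chi=0$ and $|\chi|\le CV$. For two such kernels,
$$(\Pi'-\Pi)g=\Pi'(P'-P)\chi,\qquad(\mathrm{Id}-P')(\chi'-\chi)=(P'-P)\chi-(\Pi'-\Pi)g.\tag{6.2}$$
In particular, $\Pi g$ and $\chi/V$ are Lipschitz functions of the entries of $P$ in the supremum norm.

Now let the kernels depend on a parameter $\mu$ with a reflection $\check\mu$, and let the entries of $P_\mu-P_{\check\mu}$ be uniformly $O(\Theta(\mu))$. In a given limit, call $f(\mu)$ *negligible* if $f(\mu)=o(1)$ and $f(\mu)-f(\check\mu)=o(\Theta(\mu))$, uniformly in $\mu$. For two such families we have the following principle.

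**(P)** *If each entry of $P_\mu-P^0_\mu$ is negligible, then so is $(\Pi_\mu-\Pi^0_\mu)g$, uniformly in $|g|\le1$.*

Indeed, entrywise convergence gives $(P_\mu-P_\mu^0)\chi=o(V^2)$ uniformly. For small $\kappa$, fixed powers of $V$ are also drift functions. So (6.2) gives convergence of the stationary laws and Poisson solutions in weighted norms. Inserting this in $(\Pi_\mu-\Pi_{\check\mu})g=\Pi_\mu(P_\mu-P_{\check\mu})\chi_{\check\mu}$ proves (P).

### 6.2. Proofs of Theorems 3.1 and 3.2 and Corollary 3.1

If (A) holds and $n<N$, then (B) holds with $L^2$ in place of $L$. Under (A) we may therefore assume $N\le n\le N\log N$.

Under (A), call the centers and strata *rare* and the other cells *common*. Under (B), call the unions of classes common and the other cells rare, and let $X$ be the class. Each rare cell has probability at most $\lambda/n$, where $\lambda=L$ under (B) and $\lambda=L^2n/N$ under (A).

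Let $\phi(z)$ have coordinates $\sqrt{w_A}\,1\{z\subset A\}$ over the common cells. Only finitely many such maps occur. With $x_t=\sum_{i\le t}T_i\phi(X_i)$, the next score is $\langle x_t,\phi(X_{t+1})\rangle+h_{t+1}$, where $h_{t+1}$ comes from the rare cells.

Under (B), at most $(I+2)n/K$ cells contain more than $K$ patients, so $P(|h_{t+1}|>K\mid\mathcal F_t)\le C/K$. Under (A), this probability is at most $C\,\mathit{Imb}_t/(NK^2)$, and we need the following bound.

**Lemma 6.2.** *In a regular multicenter trial with $N\le n\le N\log N$, for every $Q$ there is $C$ with $P(\max_{t\le n}\mathit{Imb}_t>CN)\le Cn^{-Q}$.*

*Proof.* Let $y_t(l)$ be the vector of the $\sqrt{w_A}D_t(A)$ over the rare cells of center $l$. Then $\delta_t(l,z)=\langle x_t,\phi(z)\rangle+\langle y_t(l),\psi(z)\rangle$ for fixed vectors $\psi(z)$.

If $D(z)$ is the imbalance of profile $z$, then $x_t=\sum_zD(z)\phi(z)$ and $\sum_ly_t(l)=\sum_zD(z)\psi(z)$. Choose $D'$, linearly in $x_t$, to minimize $|\sum D'(z)\psi(z)|$ subject to $\sum D'(z)\phi(z)=x_t$. Orthogonality gives $N^{-1}\sum_{l,z}D'(z)\delta_t(l,z)\ge|x_t|^2$. Hence
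$$E(|\delta_t(Z_{t+1})|\mid\mathcal F_t)\ge c|x_t|.$$

Stop the trial if $\mathit{Imb}_t$ exceeds $N^{7/6}$, or if a center receives more than $C_Q\log n$ patients. For large $C_Q$ the second event has probability $O(n^{-Q})$. Before stopping, $|\delta_t|\le N^{7/12}$. With $\vartheta=N^{-2/3}$ and $N$ large, (2.1) gives
$$E(e^{\vartheta(\mathit{Imb}_{t+1}-\mathit{Imb}_t)}\mid\mathcal F_t)\le e^{\vartheta(1-c|x_t|)}.$$
So, except with probability $n^2e^{-N^{1/3}}$,
$$\mathit{Imb}_t-\mathit{Imb}_u\le N+\sum_{u\le i<t}(1-c|x_i|)\quad\text{for all }u<t.\tag{6.3}$$

Let $W_t=\sum_le^{\kappa|y_t(l)|}$, with $\kappa$ so small that each term is at most $N^{1/10}$. By Azuma's inequality, the martingale part of $W$ stays in $[-N,N]$ except with probability $O(n^{-Q})$. The drift of $W$ is always at most $CW_t/N$. When $|x_t|\le K$, Lemma 6.1 applied within each center bounds it by $-cW_t/N+C_K$. Let $\tilde W$ be $W+N$ minus the martingale part. Then $W\le\tilde W\le W+2N$, and
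$$\tilde W_{t+1}\le\Big(1+\frac{-c+C1\{|x_t|>K\}}N\Big)\tilde W_t+C_K,\tag{6.4}$$
where $c$ and $C$ do not depend on $K$.

Let $t$ be a time at which $\mathit{Imb}$ attains its running maximum. By (6.3), $\sum_{u\le i<t}|x_i|\le C(t-u+N)$ for every $u<t$. Since $x$ moves by at most 1 per step, $|x_t|^2\le CN$. Also, at most $C(t-u+N)/K$ indices in $[u,t)$ have $|x_i|>K$. For large fixed $K$, the product over $[u,t)$ of the factors in (6.4) is thus at most $Ce^{-c(t-u)/N}$. Hence $W_t\le CN$, and $\mathit{Imb}_t=|x_t|^2+\sum_l|y_t(l)|^2\le CN$. In particular, the level $N^{7/6}$ is not reached. ∎

**The coupling.** Give patient $t$ a family $U_t=(U_t(x))$ of independent uniform variables, one for each point $x$ of the lattice generated by $\phi$. The coin for $T_t$ uses $U_t(x_{t-1})$. In *run $j$*, keep the covariates and replace $U_j$ by an independent copy $U_j'$. Superscripts denote runs, and $\mathcal F_t$ now includes all runs.

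Define the *cluster* $\mathcal C_j$ recursively. Patient $t$ belongs to it if $t=j$, or $x^j_{t-1}\ne x_{t-1}$, or $t$ shares a rare cell with an earlier member. By induction, a patient outside $\mathcal C_j$ sees the same imbalances and the same coin in both runs, so $T_t^j=T_t$.

Let $T^{jk}$ result from replacing both $U_j$ and $U_k$. Then
$$\mathcal C_j\cap\mathcal C_k=\emptyset\quad\Longrightarrow\quad T^{jk}=T^j+T^k-T.\tag{6.5}$$
To see this, suppose that the identity holds before time $t$ and, say, $t\notin\mathcal C_k$. Imbalances are linear in the assignments, so patient $t$ sees the same imbalances and coin in runs $jk$ and $j$. Thus $T_t^{jk}=T^j_t$, while $T_t^k=T_t$.

Put $B_t=\#\{j:t\in\mathcal C_j\}$.

**Lemma 6.3.** *For each integer $\ell\ge1$ there is $C$ such that $E|\mathcal C_j|^\ell+EB_t^\ell\le Ce^{C\lambda}$ for all $j$ and $t$.*

*Proof.* Under (A), end the trial when one of the $n+1$ runs violates the bound of Lemma 6.2, with $Q=\ell+1$. This changes the moments by $O(1)$. Write $V_t=V(x_t)$, set to zero once the trial has ended. Then (6.1) holds in every run, so $E(V_t\mid\mathcal F_{t-1})\le(1-c)V_{t-1}+C$. Take $\kappa$ so small that $EV_t^{2\ell+1}\le C$.

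An *episode* of run $j$ begins at a time $u\in\mathcal C_j$ with $x^j_{u-1}=x_{u-1}$. It ends at the first $t\ge u$ with $x_t^j=x_t$, or with the trial. The episodes partition $\mathcal C_j$. The length $H$ of an episode beginning at $u$ satisfies
$$P(H>i\mid\mathcal F_{u-1},Z_u)\le CV_{u-1}e^{-ci}.\tag{6.6}$$
Indeed, $V(x_t)+V(x_t^j)$ has geometric drift, so the return times of the pair to a fixed bounded set have exponential moments. While $x_t\ne x_t^j$ the two coins are independent. Each class and pair of assignments then has probability at least $q^2/L$. Since $x^j_t-x_t$ is an integer combination of the $2\phi(z)$, from the bounded set the runs meet within a bounded time with probability bounded below. This gives (6.6).

*Cluster sizes.* For $u\ge j$, let $k_u=|\mathcal C_j\cap[1,u]|$, and let $K_u\ge k_u$ be the total length of the episodes begun by time $u$. An episode can begin at $u>j$ only if $K_{u-1}=k_{u-1}$, and then with conditional probability at most $C\lambda k_{u-1}/n$. By (6.6),
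$$EK_u^\ell\le EK_{u-1}^\ell+\frac{C\lambda}nE(k_{u-1}^\ell V_{u-1}).$$
Since $(k+1)^\ell\le(1+c/2)k^\ell+C$, the drift gives
$$E(k_u^\ell V_u)\le(1-c/2)E(k_{u-1}^\ell V_{u-1})+CEK_{u-1}^\ell.$$
As $K_u$ is nondecreasing, $E(k_u^\ell V_u)\le CEK_u^\ell$. Together with $EK_j^\ell\le C$, this yields $EK_n^\ell\le Ce^{C\lambda}$.

*The counts $B_t$.* Let $c_u(A)$ be the number of clusters with a member in the rare cell $A$ by time $u$. Put $G_u=1+\sum_AP(A)c_u(A)^\ell$. Since $c_u(A)=B_u$ when $Z_u\in A$,
$$0\le G_u-G_{u-1}\le C\lambda B_u^\ell/n.\tag{6.7}$$
At most $1+\sum_{A\ni Z_u}c_{u-1}(A)$ episodes begin at time $u$. The conditional $\ell$th moment of this number is at most $CG_{u-1}$. Now $B_t$ counts the episodes in progress at $t$. Minkowski's inequality and (6.6) give
$$\|B_t\|_\ell\le C\sum_{u\le t}e^{-c(t-u)/\ell}\{E(G_{u-1}V_{u-1})\}^{1/\ell}.$$
So $EB_t^\ell\le Cg_t$, where $g_t=\max_{u\le t}E(G_uV_u)$.

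Since $B_u\le n$ and $EV_u^{2\ell+1}\le C$, we have $E(B_u^\ell V_u)\le\sqrt n\,EB_u^\ell+C$. The drift and (6.7) give
$$E(G_uV_u)\le(1-c)E(G_{u-1}V_{u-1})+CEG_{u-1}+C\lambda n^{-1/2}g_u.$$
For large $n$ it follows that $g_u\le CEG_{u-1}$. By (6.7), $EG_u\le(1+C\lambda/n)EG_{u-1}$, which completes the proof. ∎

*Proof of Theorem 3.1.* Let $M_*$ be the largest of the $|\mathcal C_j|$ and $B_t$. Apply Lemma 6.3 with $\ell=8\lceil3/\epsilon\rceil$, and take $c$ in (A) so small that $e^{C\lambda}\le n$. By the inequalities of Markov and Jensen, $E(M_*^8\mid\mathbf Z)\le n^\epsilon$ with probability at least $1-C/n$. Fix such a $\mathbf Z$ and condition on it throughout.

The martingale decomposition in $U_1,\dots,U_n$ gives
$$\Gamma_{ij}=\sum_kE\big[(T_i-T_i^k)\,E(T_j-T_j^k\mid U_1,\dots,U_k)\big].$$
Both $\sum_j|T_j-T_j^k|$ and $\sum_k|T_i-T_i^k|$ are at most $2M_*$. Doob's inequality therefore gives $\sum_j|\Gamma_{ij}|\le8EM_*^2$, proving (3.1).

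Write $f(U)=\sum a_iT_i$. For $S\subset\{1,\dots,n\}$, let $U^S$ use $U_j'$ for $j\in S$, and put $\Delta_jf(U^S)=f(U^S)-f(U^{S\cup\{j\}})$. Theorem 2.2 of Chatterjee (2008) bounds the left side of (3.2) by
$$\frac{\sqrt{\operatorname{Var}F}}{\sigma^2}+\frac1{2\sigma^3}\sum_jE|\Delta_jf(U)|^3,$$
where
$$F=\frac12\sum_{|S|<n}\frac{F_S}{\binom n{|S|}(n-|S|)},\qquad F_S=\sum_{j\notin S}\Delta_jf(U)\Delta_jf(U^S).$$
The second term has the required size because $|\Delta_jf|\le2\|a\|_\infty M_*$.

For the first term, resample the pair $(U_k,U_k')$. By (6.5), a term $j\ne k$ of $F_S$ changes only if the clusters of $j$ and $k$ meet, for the base input $U$ or $U^S$. Hence at most $C\tilde M^2$ terms change, each by at most $C\|a\|_\infty^2\tilde M^2$. Here $\tilde M$ is the maximum of a bounded number of variables distributed as $M_*$. The Efron–Stein inequality gives $\operatorname{Var}F_S\le Cn^{1+\epsilon}\|a\|_\infty^4$. The coefficients in $F$ sum to at most $1+\log n$, and (3.2) follows. ∎

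*Proof of Theorem 3.2.* Keep the same conditioning, and let $D=\sum T_i$. Then
$$\hat\tau-\tau=\frac{\sum T_i(a_i+b_i)}{n+D}+\frac{\sum T_i(a_i-b_i)}{n-D}.$$
By (3.1), $D=O_P(n^{21/40})$ and the numerators are $O_P(n^{13/20})$. So $\hat\tau-\tau=2n^{-1}\sum a_iT_i+o_P(n^{-1/2})$, and (3.2) gives normality.

For $i\ne j$ we have $|\Gamma_{ij}|\le\beta$. By symmetry, $P(T_i=s,T_j=s')=(1+\Gamma_{ij}ss')/4$. Let $\tilde\sigma^2$ be $\hat\sigma^2$ with $a_i+T_ib_i$ in place of $e_i$. It follows that $E\tilde\sigma^2=\sigma^2+\sum b_i^2$.

Resampling one $U_k$ changes $\tilde\sigma^2$ by at most $CM_*n^{1/20+1/4}$. So its variance is $o(n^2)$, by the Efron–Stein inequality. Finally, $\max_i|e_i-a_i-T_ib_i|=O_P(n^{-7/20})$, and (3.1) gives $\hat\sigma^2-\tilde\sigma^2=o_P(n)$. ∎

*Proof of Corollary 3.1.* It suffices to show that $\sum T_iY_i=o_P(n)$, for $Y_i$ equal to $Y_i(1)$, $Y_i(-1)$ or $1$. Along a subsequence with $n/N$ bounded, this follows from (3.1) under (B).

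If $n/N\to\infty$, put $f(z)=E(Y\mid Z=z)$. The martingale $\sum T_i\{Y_i-f(Z_i)\}$ is $O_P(\sqrt n)$. By (2.1), $E\,\mathit{Imb}_n\le n$. Therefore $|\sum T_if(Z_i)|\le C(N\,\mathit{Imb}_n/w_s)^{1/2}=o_P(n)$. ∎

### 6.3. Proof of Lemma 4.1

Let $x$ be the vector of main marginal imbalances, and let $y_{ij}=D(2^+)-D(2^-)$ for minor covariate $(i,j)$. For the new patient, put $\xi_{ij}=\pm1$ at level $2^\pm$ and $\xi_{ij}=0$ at level 1. The score is $h+\eta\langle y,\xi\rangle/2$, where $\langle y,\xi\rangle=\sum v_{ij}y_{ij}\xi_{ij}$. Here $h$ is the main score, with level weights $w_i+O(\eta)$. Give $x$ and $y$ the corresponding weighted Euclidean norms.

Define the chain at $\eta=0$ to use the sign of $h$ first, then that of $\langle y,\xi\rangle$, and then $u_e$. By rational independence, each entry of the kernel equals its value at $\eta=0$ once $\eta$ is small.

*Step 1: a drift condition uniform in $u$ and small $\eta\ge0$.* Let $d_1=-E(Th)$ and $d_2=-E(T\langle y,\xi\rangle)$. Pairing $\xi$ with $-\xi$ shows that $d_1,d_2\ge0$ and
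$$d_1+\eta d_2/2=\beta E|h+\eta\langle y,\xi\rangle/2|\ge c(|x|+\eta|y|/2).$$
Also $d_2\le C|y|$, and $d_2\ge c|y|$ when $x=0$. So for any $K$, outside a finite set, either $d_2\ge c|y|\ge cK$, or else $x\ne0$ and $d_1\ge c|x|/2$.

Let $l(x)$ be the number of steps needed to bring $x$ to zero. Every step has probability at least $q/4$. Thus $g(x)=(q/8)^{l(x)}$ has drift at least $g(x)$ when $x\ne0$. Put
$$f=\sqrt{K^2+|x|^2}+\sqrt{K^2+|y|^2}-cg(x)/8.$$
The two roots have total drift at most $-d_1/\sqrt{K^2+|x|^2}-d_2/\sqrt{K^2+|y|^2}+C/K$.

In the first case above, the drift of $f$ is at most $-c/2+c/8+C/K$. In the second case it is at most $-C/K$ if $|x|\ge8C/c$ and $K$ is large. For the finitely many other $x\ne0$ it is at most $C/K-cg(x)/8$. So for large $K$ the drift is uniformly negative outside a finite set. As $f$ has bounded increments, $e^{\kappa f}$ has geometric drift.

Now apply (P) with $\check u=-u$ and $\Theta=\max|u_e|$. Since $v$ is odd in $u$, it suffices to prove the lemma at $\eta=0$.

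*Step 2: the two main covariates alone, with fair ties.* Let $\zeta_e$ be $(-1)^e$ times the imbalance of combination $e$. Then $(-1)^e$ times the score is $w_1(\zeta_e-\zeta_{e'})+w_2(\zeta_e-\zeta_{e''})$, where $e',e''$ are the neighbors of $e$ on the four-cycle. By symmetry $\zeta_0$ has stationary drift zero. So the Poisson equation gives a martingale $H(\zeta)=\zeta_0+\chi(x)$. Put $\nabla_eH=H(\zeta+1_e)-H(\zeta-1_e)$, which depends only on $x$.

Run two copies with the same patients and uniform variables. If $\zeta'-\zeta\in\{0,2\}^4$, this remains true. Indeed, where $\zeta_e'=\zeta_e$ the primed coordinate is at least as likely to rise, and where $\zeta'_e=\zeta_e+2$ it is at most as likely. Since $H(\zeta')-H(\zeta)$ is the Cesàro limit of $E\{\zeta_0'(t)-\zeta_0(t)\}$, we get $0\le\nabla_eH\le2$.

In fact $\nabla_eH>0$. Common moves can bring $\zeta$ to zero without changing $\zeta'-\zeta$. There, consider a coordinate with difference 0 next to one with difference 2. When updated, it acquires difference 2 with probability $p-1/2$. Repeating this reaches the absorbing case $\zeta'=\zeta+2$ with positive probability.

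*Step 3: the block at $\eta=0$.* Let $E_e$ be the event that all margins, main and minor, of combination $e$ are balanced. Off $E_e$, a tie in the main score is broken fairly, by the symmetry of $\xi$. So $\zeta$ moves as in Step 2, except for a bias $-(-1)^e\beta u_e$ on $E_e$. The stationary mean increments of $H$ and $\zeta_0$ agree, which gives
$$v(u)=-\frac\beta2\sum_e(-1)^eu_e\,E(\nabla_eH;E_e).$$

For $e\ne0$, the event $E_e$ requires $M$ of the imbalances $D(2^+)$ to be even. Their parities are uniformly distributed in stationarity, so $P(E_e)\le2^{-M}$.

By Lemma 6.1, $E|x|$ is bounded uniformly in $M$ and $u$. Since every step of $x$ has probability at least $q/4$, the probability of $\{x=0\}\subset E_0$ is bounded below. Thus $\alpha(u)=\beta E(\nabla_0H;E_0)/2$ lies in $[\alpha_0,1]$, with $\alpha_0$ depending only on $p$. The other terms total at most $3\cdot2^{-M}\max|u_e|$. ∎

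### 6.4. The mean-field equation

We return to the trial of Section 4.2. Let $\mu_a$ be the distribution of the imbalance $k$ over centers of type $a$. Let $m_a$ and $s_a$ be the means of $k$ and $\mathrm{sgn}\,k$, and put $m=m_1$. Write $\check\mu$ for the reflection of $\mu=(\mu_1,\mu_2)$ under $k\mapsto-k$.

Given the past, the vector $x$ of Section 6.2 moves according to a kernel $P_\mu$. Lemma 6.1 applies to it uniformly when the means of $|k|$ are bounded. A patient from a center of type $a$ with imbalance $k$ has mean assignment
$$g_a(k,x)=-\beta\sum_zP(z\mid a)\,\mathrm{sgn}(\langle x,\phi(z)\rangle+wk).$$
This is nonincreasing in $k$. Put $b_a(k;\mu)=\Pi_\mu g_a(k,\cdot)$. With $N$ patients as the unit of time, the mean-field equation is
$$\frac d{dt}\mu_a[k,\infty)=J(\mu_a,b_a)(k),\qquad J(\nu,b)(k)=\nu(k-1)\frac{1+b(k-1)}2-\nu(k)\frac{1-b(k)}2.\tag{6.8}$$
It is symmetric under reflection. It conserves $m_1+Rm_2$, because the overall imbalance is a linear function of $x$.

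For laws $\nu,\nu'$ with drifts $b,b'$, put $G(k)=\nu[k,\infty)-\nu'[k,\infty)$ and $\Delta=b-b'$. Direct calculation gives
$$J(\nu,b)-J(\nu',b')=G\mathcal A_b+S,\qquad S(k)=\tfrac12\{\nu'(k-1)\Delta(k-1)+\nu'(k)\Delta(k)\}.\tag{6.9}$$
Here $\mathcal A_b$ generates a walk that jumps up from $k$ at rate $\{1+b(k)\}/2$, jumps down at rate $\{1-b(k-1)\}/2$, and is killed at rate $b(k-1)-b(k)\ge0$. Note that $\sum_kG(k)$ is the difference of the means, and $G(0)+G(1)$ is the difference of the mean signs.

**Equilibria and norms.** Let $r=\beta^2/(1+\beta)$. For $|s|<1$, the walk with drift $r(s-\mathrm{sgn}\,k)$ has a stationary law with geometric tails. Its mean sign is $s$, and its mean is
$$\frac s{r(1-s^2)}+\frac{rs}{2(1+r)}.$$
This is an odd increasing bijection from $(-1,1)$ to $\mathbb R$. Denote its inverse by $\Psi$, and the law with mean $m$ by $\nu_m$. Define $m^*$ by $\Psi(m^*/R)=1/2$, and put
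$$\bar s=\frac{1+\Psi(m^*+1)}2,\qquad\gamma=\frac{r(1-\bar s)}2,\qquad\theta=\frac\gamma{200(Q+3)}.$$
Let $|G|_1=\sum|G(k)|$ and $\|\nu-\nu'\|=\|G\|=\sum e^{\theta|k|}|G(k)|$. Let $\|\cdot\|_*$ be the same norm with $4\theta$ in place of $\theta$. Define
$$\Theta=\sum_a\|\mu_a-\check\mu_a\|,\qquad d=\sum_a\|\mu_a-\nu_{m_a}\|,\qquad\mathcal E=\sum_{a,k}\mu_a(k)e^{4\theta|k|}.$$
By (6.2) and (6.9), equation (6.8) is locally Lipschitz in both norms. Whenever
$$b_a(1)\le-\gamma,\qquad b_a(-1)\ge\gamma,\tag{6.10}$$
all the walks above drift toward the origin. Then, for a constant $K\ge4$ depending only on $\gamma$ and $\theta$,
$$\frac{d\mathcal E}{dt}\le-c(\mathcal E-K/2),\qquad\frac{d\|G\|}{dt}\le-c\|G\|+C|G|_1+\|S\|.\tag{6.11}$$
The second inequality applies to any $G$ whose derivative is (6.9) with $b=b_a$.

**The drifts for small $w$ and $\rho$.** All limits below are uniform on $\{\mathcal E\le2K\}$. Let $P^0_\mu$ be the kernel with the case mix of Table 1, in which the center is used only when $\langle x,\phi(z)\rangle=0$. Ties from type $a$ then have mean assignment $-\beta s_a$.

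For $h\ne0$, the quantity $\sum_k\mu_a(k)\,\mathrm{sgn}(h+wk)-\mathrm{sgn}\,h$ involves only tails at distance $|h|/w$. It is therefore negligible as $w\to0$, and so are the entries of $P_\mu-P_\mu^0$.

The law $\Pi^0_\mu$ is the product of the stationary laws of the five parts. These do not depend on $\rho$ and are Lipschitz in $(s_1,s_2)$. The imbalance of $z_a$ is Efron's walk. It is zero with stationary probability $\beta/(1+\beta)$, whatever the bias at zero, and its mean step is zero. A patient with profile $z_a$ from a center with imbalance $k$ thus has mean assignment $r(s_a-\mathrm{sgn}\,k)$.

Letting $w\to0$ and then $\rho\to0$, principle (P) gives
$$b_a(k;\mu)-r(s_a-\mathrm{sgn}\,k)\text{ is negligible for each }k,\qquad\sup_k|b_a(k;\mu)-b_a(k;\check\mu)|\le C\Theta,\tag{6.12}$$
with $C$ independent of $\rho$ and $w$. In particular, (6.10) holds when $|s_a|\le\bar s$.

Under $P^0_\mu$, the mean assignment in centers of type 1 is $-\rho v_{\mathsf A}-2\Lambda\rho v_{\mathsf B}$. This quantity and $dm/dt$ are both odd under reflection. Lemma 4.1 and (P) give
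$$\frac{dm}{dt}=\rho(\alpha_{\mathsf A}s_1+2\Lambda\alpha_{\mathsf B}s_2+e),\qquad|e|\le\frac{\alpha_0}4\max_a|s_a|+o(\Theta),\tag{6.13}$$
where $\alpha_{\mathsf A},\alpha_{\mathsf B}\in[\alpha_0,1]$. In the same way, the stationary mean of $T1\{X=z^*\}$ is
$$-\frac\rho{R+1}\{\alpha_{\mathsf C}s_1+o(1)\},\qquad\alpha_{\mathsf C}\ge\alpha_0/2.\tag{6.14}$$

Given $d_0>0$, call $\mu$ *admissible* if $m_1+Rm_2=0$, $\mathcal E\le K$, $|m|\le m^*+1$ and $d\le d_0$.

**Lemma 6.4.** *There are integers $t_0,t_1$ and constants $C_1,m_0,d_0>0$ such that the following holds for all small $\rho$, and all $w$ small in terms of $\rho$. Put $\Phi=|m|-C_1\rho\Theta$. Every solution of* (6.8) *with an admissible start satisfies:*

(a) *$\mathcal E\le K$ and $|s_a(t)-\Psi(m_a(0))|\le\frac12\min\{\Psi(m_0/4),1-\bar s\}$ on $[0,t_1]$;*

(b) *$\mathcal E\le3K/4$, $|m|\le m^*+1-\rho$ and $d\le d_0/2$ at time $t_1$;*

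(c) *if $|m(0)|\le m_0$, then $\Phi(t_1)\ge\Phi(0)+\rho|\Phi(0)|$.*

*The solution started from point masses at zero is symmetric, has $\mathcal E\le K$, and satisfies the inequalities in* (b) *at time $t_0$.*

*Proof.* We choose $t_1,m_0,d_0,t_0,\rho,w$ in this order. The constants $c,C$ depend on none of them. We work up to the first time that $|s_a|$ reaches $\bar s$, and the estimates will show that this does not happen.

For the drift of $\nu_m$, the walk in (6.9) is killed only at 0 and 1, at rate $r$. Let $\mathcal L_m$ be the generator in which a killed particle restarts from the law $k\mapsto\{\nu_m(k-1)+\nu_m(k)\}/2$. These restarts reproduce $S$ when $\nu'=\nu_m$ and $\Delta=r\{G(0)+G(1)\}$. The new chain is conservative and irreducible, and it has geometric drift. With $\pi_m$ its stationary law, Harris's theorem gives, uniformly in $|m|\le m^*+1$,
$$\Big|Ge^{t\mathcal L_m}-\Big(\sum_kG(k)\Big)\pi_m\Big|_1\le Ce^{-ct}\|G\|.\tag{6.15}$$

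*Comparison with the equilibrium.* Take $\nu=\mu_a(t)$ and $\nu'=\nu_{m_a(0)}$. Initially $\sum G=0$. By (6.9) and (6.12), $\|S\|\le C|G|_1+o(1)$ and
$$|dG/dt-G\mathcal L_{m_a(0)}|_1\le C|G(0)+G(1)|\,|G|_1+o(1).\tag{6.16}$$
Convergence for each fixed $k$ suffices here, because $\|G\|$ is bounded and $\nu'$ has a bounded $4\theta$-exponential moment. The semigroup is a contraction in $|\cdot|_1$. Variation of constants and (6.15), followed by (6.11), give
$$\|G(t)\|\le Ce^{-ct}d_0+Ct_1d_0^2+o(1)\quad\text{on }[0,t_1],$$
provided $d_0$ is small in terms of $t_1$. This proves (a).

Since $dm_a/dt=O(\rho)$, the bounds on $\mathcal E$ and $d$ in (b) follow for large $t_1$. If $m(0)\ge m^*$, then $s_2\le-1/2+Cd_0$, and (6.13) gives $dm/dt\le-\rho/2$. The case $m(0)\le-m^*$ is symmetric. This proves (b).

For the solution started at zero, $s_a\equiv0$, so the quadratic term in (6.16) vanishes. The last assertion follows by taking $t_0$ large.

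*Comparison with the reflection.* Suppose that $|m(0)|\le m_0$, and take $\nu'=\check\mu_a(t)$. Initially $\sum G=2m_a(0)$. Both laws stay within $C(m_0+d_0)$ of $\nu_0$. So (6.9) and (6.12) give $\|S\|\le C|G|_1+o(\Theta)$ and
$$|dG/dt-G\mathcal L_0|_1\le\{C(m_0+d_0)+o(1)\}\Theta(t).$$
Also $\Theta(t)\le e^{Ct}\Theta(0)$. Take $m_0$ and $d_0$ small in terms of $t_1$. Then (6.15) gives $|G(t)-2m_a(0)\pi_0|_1\le Ce^{-ct}\Theta(0)$ on $[0,t_1]$. With $c_1=\pi_0\{0,1\}>0$, this and (6.11) yield
$$s_a(t)=c_1m_a(0)+O(e^{-ct}\Theta(0)),\qquad\Theta(t)\le C|m(0)|+Ce^{-ct}\Theta(0).$$
Insert these in (6.13), using $m_2=-m/R$ and $2\Lambda/R\le\alpha_0/4$. For large $t_1$ we obtain
$$|m(t_1)|\ge|m(0)|+\rho\{ct_1|m(0)|-C_2\Theta(0)\},\qquad\Theta(t_1)\le C_2|m(0)|+\Theta(0)/2.$$
Take $C_1=4C_2$ and $ct_1\ge1+4C_2^2$. Then, for $\rho\le1/4$,
$$\Phi(t_1)-\Phi(0)\ge\rho\{|m(0)|+C_2\Theta(0)\}\ge\rho|\Phi(0)|.\qquad∎$$

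### 6.5. Proof of Theorem 3.3

Fix the parameters as in Lemma 6.4. Take $\rho$ so small that $|m(t_1)-m(0)|\le m_0/8$ for admissible starts, $C_1\rho\Theta\le m_0/8$ on $\{\mathcal E\le2K\}$, and $C_1\rho K\le1/20$. Take $w$ so small that the error in (6.14) is below $\alpha_0\Psi(m_0/4)/8$. Constants may now depend on all the parameters.

Divide the patients into an initial window of length $t_0N$ and further windows of length $t_1N$. Let $\hat\mu_i$ be the empirical pair of laws after $i$ patients. Call the start of a window *good* if $|x|\le C_3\log N$ and $\hat\mu$ is within $N^{-1/2}$ of an admissible pair in $\|\cdot\|_*$. Here $C_3$ is a large constant. Let $\mu(t)$ solve (6.8) from that admissible pair, or from the point masses in the initial window.

*Step 1: averaging within a window.* Condition on a good start, or consider the initial window. The means of $|k|$ stay bounded throughout the window, so (6.1) holds. Let $g(x,\mu)$ be bounded and Lipschitz in $\mu$ for total variation. We claim that for each $\ell$,
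$$\Big\|\max_t\Big|\frac1N\sum_{i<t}\{g(x_i,\hat\mu_i)-\Pi_{\hat\mu_i}g(\cdot,\hat\mu_i)\}\Big|\Big\|_{L^\ell}\le C_\ell N^{-1/2},\tag{6.17}$$
with indices running over the window.

Let $\chi_i$ solve the Poisson equation at $\hat\mu_i$. The $i$th summand is
$$\{\chi_i(x_{i+1})-P_{\hat\mu_i}\chi_i(x_i)\}+\{\chi_i(x_i)-\chi_{i+1}(x_{i+1})\}+(\chi_{i+1}-\chi_i)(x_{i+1}).$$
The first part is a martingale difference bounded by $CV(x_i)$. The second telescopes, and the third is at most $CV(x_i)/N$ by (6.2). Choose $\kappa$ so small that $V\le\sqrt N$ at the start and $V^\ell$ satisfies (6.1). Burkholder's inequality then gives (6.17).

The empirical tails satisfy the integrated form of (6.8), up to errors whose suprema over the window we call $e_a(k)$. Let $Nn_k$ count the centers at $k-1$ or $k$ at the start, together with the steps to or from these two values. Then $n_k\le C$. Also $En_k\le Ce^{-4\theta|k|}$, since $E\mathcal E(\hat\mu_i)\le C$ in the window.

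Apart from a discretization term $O(n_k/N)$, each error has two parts. One is a martingale with predictable variation at most $Cn_k/N$. The other is an averaging error. After summation by parts, it is at most $Cn_k$ times the maxima in (6.17) for $g_a(k-1,\cdot)$ and $g_a(k,\cdot)$. Therefore
$$Ee_a(k)\le CN^{-1/2}e^{-2\theta|k|},\qquad\|e_a(k)\|_{L^\ell}\le C_\ell N^{-1/2}.$$
Apply Gronwall's inequality to (6.9), with $\nu'=\mu_a(t)$. This gives
$$E\sup_t\|\hat\mu_{\lfloor Nt\rfloor}-\mu(t)\|\le CN^{-1/2}.\tag{6.18}$$

Let $k_N=(\log N)/(40\theta)$. Outside an event of probability $O(N^{-Q})$, all $e_a(k)$ with $|k|\le k_N+1$ are at most $N^{-2/5}$. The same holds for the maxima in (6.17) for any fixed finite set of functions. If no center imbalance exceeds $k_N$ in absolute value, the remaining $e_a(k)$ vanish. Since $e^{4\theta k_N}=N^{1/10}$, Gronwall's inequality then gives
$$\sup_t\|\hat\mu_{\lfloor Nt\rfloor}-\mu(t)\|_*\le N^{-1/4}.\tag{6.19}$$

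*Step 2: all windows up to patient $N^Q$ are good.* As long as the starts are good, (6.1) and a union bound give $|x_i|\le C_3\log N$ with probability tending to one.

Let $k_i$ be the imbalance of a given center of type $a$, and put $\vartheta=\gamma/2$. For each $u$,
$$\exp\Big[\vartheta(k_t-k_u)-\frac\vartheta N\sum_{u\le i<t}\{g_a(k_i,x_i)+\vartheta\}\Big]$$
is a supermartingale. With probability tending to one, it never exceeds $N^{Q+2}$, for any center and any $u\le2N^Q$.

Suppose that all completed windows satisfy (6.19). By Lemma 6.4(a), the empirical laws in them satisfy (6.10). During an excursion of $k_i$ above zero we have $g_a(k_i,x_i)\le g_a(1,x_i)$. By (6.17), each whole window in the excursion makes a negative contribution to the sum above. The two partial windows contribute $O(N)$. Hence, throughout the current window,
$$k_t\le(Q+2)(\log N)/\vartheta+C<k_N.$$
Negative excursions are treated in the same way. So (6.19) also holds in the current window.

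At the end of this window $|\hat m_1+R\hat m_2|=O(\log N/N)$. Shifting a fraction $O(\log N/N)$ of $\hat\mu_2$ by one step makes this quantity zero. By Lemma 6.4(b) the resulting pair is admissible, so the next start is good.

By induction, with probability tending to one, all windows are good and satisfy (6.19). This proves (i).

*Step 3: escape from symmetry.* Let $Y_j$ be $\sqrt N\,\Phi(\hat\mu)$ after the initial window and $j$ further windows. Let $j^*$ be the first $j$ at which the start is not good or $\Phi\ge m_0/4$. By (6.18), $E|Y_0|\le C$. For $j<j^*$ we have $|m|<m_0/2$, so Lemma 6.4(c) and (6.18) give
$$Y_{j+1}\ge Y_j+\rho|Y_j|-\xi_j,\qquad\xi_j\ge0,\quad E(\xi_j\mid\text{past})\le C.\tag{6.20}$$
We claim also that for every $K_1$ there is $c(K_1)>0$ such that, for large $N$ and $j<j^*$,
$$P(Y_{j+1}\ge Y_j+K_1\mid\text{past})\ge c(K_1).\tag{6.21}$$

To prove this, change the coins of the last $\iota N$ patients of the window, where $\iota>0$ is a small constant. Let $\omega=\pm K_2/(\iota\sqrt N)$, with the sign of $m(t_1)$. For patients with profile $z_1$, add $\omega/P(z_1\mid1)$ to the mean assignment in centers of type 1, and subtract $\omega/\{RP(z_1\mid2)\}$ in centers of type 2.

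The two changes cancel in $P_\mu$. They merely add $\omega$ to $b_1$ and $-\omega/R$ to $b_2$. Thus (6.18) holds for the changed equation, with a constant independent of $K_2$ for large $N$.

By (6.9), the change moves $m(t_1)$ away from zero by $K_2N^{-1/2}\{1+O(\iota)\}$. It alters $\Theta(t_1)$ by at most $K_2N^{-1/2}\{4K+O(\iota)\}$. For small $\iota$ it therefore raises $\Phi(t_1)$ by at least $K_2/(2\sqrt N)$. For large $K_2$, the event in (6.21) has probability at least $1/2$ under the changed coins. Their likelihood ratio has second moment at most $(1+C\omega^2)^{\iota N}$, which is bounded in $N$. The Cauchy–Schwarz inequality gives (6.21).

By (6.20), $Y_{j+1}^-\le(1-\rho)Y_j^-+\xi_j$, so $E(Y_j^-;j<j^*)\le C$. Fix $K_3$, and let $j_1$ be the first $j$ with $Y_j\ge K_3$ or $j=j^*$. Except with probability $C/K_4$, at most half of the first $l$ indices have $j<j^*$ and $Y_j<-K_4$. Hence (6.21) gives
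$$P(j_1>l)\le C/K_4+\{1-c(K_3+K_4)\}^{l/2}.$$
So $j_1$ is bounded in probability.

Except with probability $C/K_3$, we have $\xi_{j_1+i}\le\frac\rho2K_3(1+\rho/2)^i$ for all $i<j^*-j_1$. By (6.20), $Y_{j_1+i}\ge K_3(1+\rho/2)^i$ until $j^*$. Since $K_3$ is arbitrary, $j^*\le C\log N$ with probability tending to one. By Step 2, $\Phi\ge m_0/4$ at that time.

*Step 4: persistence.* Suppose that $\Phi\ge m_0/4$ at a good start. If $|m(0)|\le m_0$, then Lemma 6.4(c) and (6.19) show that $\Phi$ increases over the window. Otherwise its next value is at least $3m_0/4-o(1)$. So $|m|\ge m_0/4$ at all later starts. The sign of $m$ is constant, because $m$ moves by at most $m_0/8+o(1)$ per window.

By Lemma 6.4(a), $s_1$ keeps this sign, and $|s_1|\ge\Psi(m_0/4)/2-o(1)$. By (6.14), (6.17) and Azuma's inequality, each later window moves $D(z^*)$ by at least $cN$, always in the same direction. The earlier windows and the last incomplete one contribute $O(N\log N)$. This proves (ii) for a sufficiently large $C$.

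*Step 5: the estimators.* The formula for $\hat\tau$ follows from (i). For the adjusted estimator, let $\mathcal P$ be the orthogonal projection in $\mathbb R^n$ onto the main effects. Write an element $g$ of its range as $f_1(\text{center})+f_2(X)$, where $f_2$ is additive and sums to zero over $\mathcal X$.

If $C$ is large, then with probability tending to one every pair of a center and a profile has at least $cn/N$ patients. In that case
$$|g|^2\ge c(n/N)(|f_1|^2+N|f_2|^2).$$
Since $\mathcal E\le2K$, the squared center imbalances sum to $O(N)$. With (i), this gives
$$|\langle T,g\rangle|\le C(\sqrt N|f_1|+|f_2|\log N)\le CNn^{-1/2}|g|.$$
Hence $|\mathcal PT|^2\le CN^2/n=o(n)$. The adjusted estimator is therefore
$$\frac{2\langle T-\mathcal PT,Y\rangle}{|T-\mathcal PT|^2}=\frac{2D_n(z^*)}n+o_P(1).\qquad∎$$
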